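\documentclass{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Convergence for Joint Learning\\ in the Gaussian Single Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the gradient flow that learns both the direction $w^\star$ and the link $\varphi^\star$ of a Gaussian single-index model in dimension $d$. Pillaud-Vivien and Schertzer showed that it converges exponentially fast after a delay of order $d^{s-1}$, where $s$ is the information exponent, whatever the sign of the initial correlation. We give a short and elementary proof of their full theorem. Solving exactly for the link leaves one scalar equation for the correlation. Its right-hand side consists of a memory term, which is positive as long as the correlation has been, and of a contribution of the initial link, which is integrable in time. One linear differential inequality then drives both the escape from the equator and the exponential convergence, for every $s$. The proof needs no fast--slow analysis and no truncation of the Hermite expansion, and its constants are explicit.
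\end{abstract}

\section{Introduction}

Single-index models are a standard test case for understanding how gradient methods find low-dimensional structure in high-dimensional data~\cite{DH,BGJ}. The regression function is
\[
x\mapsto \varphi^\star(\langle w^\star,x\rangle),
\]
with a unit vector $w^\star\in\R^d$ and a link $\varphi^\star\colon\R\to\R$. If the link is known and the data are Gaussian, the population dynamics reduce to an ODE for the correlation $m=\langle w,w^\star\rangle$, whose behavior near zero is set by the \emph{information exponent} $s$~\cite{BGJ}.

An unknown link has to be trained together with the direction, like the two layers of a neural network~\cite{BBSS}. The coupling is often handled by training one layer much faster than the other~\cite{BMZ,GM}. In particular, Bietti, Bruna and Pillaud-Vivien~\cite{BBP} obtained the time scale $d^{s-1}$ when the link is optimized infinitely fast. Li and Lin~\cite{LL} study simultaneous training in a kernel parametrization, within a framework where the coefficients typically start from zero.

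Pillaud-Vivien and Schertzer~\cite[Theorem~1]{PS} proved convergence when the two speeds are equal and the initial link is random. The difficulty is that infinitely many Hermite coefficients of the link may start with the wrong sign. Their proof cuts the expansion at a large order, shows by two successive tracking estimates that the low modes follow their moving equilibria, and uses stopping times to propagate the signs of these modes and of $\dot m$. It comprises five lemmas for $s\ge2$, three more for $s=1$, and a convergence theorem for each case. We know of no other proof of this result.

In this work, we prove the same theorem from two observations. First, the equation for the link is linear, so the link can be eliminated exactly. All the wrong signs then sit in one term, of size at most $Ke^{-t}|m_t|$ for a constant $K$. Second, such a term can change the correlation by no more than a bounded factor over the whole trajectory, so there is no need to wait for the signs to be corrected. This gives one growth estimate, Lemma~\ref{lem:growth}, which serves for every $s$.

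The theorem, the reduced equations and the a priori bound on the coefficients are from~\cite{PS}. So are the idea that positivity drives the dynamics and the idea of a short-time argument for $s=1$. The squared coefficients behind this positivity already appear in~\cite{BBP}. Reduction to an equation with memory by variation of constants is classical; see~\cite{CPPS} for a different use in learning dynamics. Our contribution is the proof, which relies on no lemma of~\cite{PS}.

\section{Problem Setup}

Let $\mathcal S_{d-1}$ be the unit sphere of $\R^d$, with $d\ge3$. The observations satisfy
\[
Y=\varphi^\star(\langle w^\star,X\rangle)+\varepsilon,\qquad X\sim\mathcal N(0,I_d),\qquad w^\star\in\mathcal S_{d-1},
\]
where the noise $\varepsilon$ is centered, square integrable and independent of $X$.

\paragraph{Function space.} Let $\gamma$ be the standard Gaussian measure on $\R$ and $(h_k)_{k\ge0}$ the orthonormal Hermite basis of $L^2_\gamma$. Write $\varphi^\star=\sum_k a_k^\star h_k$. We assume that $\varphi^\star$ is not constant and lies in the space $\mathcal H^1_\gamma$ of functions with one derivative in $L^2_\gamma$, that is,
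\[
\sum_{k\ge0}(k+1)(a_k^\star)^2<\infty .
\]
This also covers the stronger condition $\sum_k k^2(a_k^\star)^2<\infty$ used in the proofs of~\cite{PS}.

\paragraph{Joint optimization and structure of the loss.} The learner minimizes
\[
\mathcal L(f,w):=\tfrac12\,\E\big[(f(\langle w,X\rangle)-Y)^2\big]
\]
over $f=\sum_k a_kh_k\in L^2_\gamma$ and $w\in\mathcal S_{d-1}$. The direction enters only through $m=\langle w,w^\star\rangle$.

\begin{lemma}[Loss expansion~\cite{DH}]\label{lem:loss}
Up to an additive constant, $\mathcal L(f,w)=\frac12\sum_{k\ge0}a_k^2-\sum_{k\ge0}a_ka_k^\star m^k$.
\end{lemma}

\section{Gradient Flow Dynamics}\label{sec:flow}

\paragraph{Initialization and information exponent.} As in~\cite{PS}, $w_0$ is uniform on $\mathcal S_{d-1}$ and independent of $f_0$, and $k^2a_{k,0}$ is uniform on $[-1,1]$ for each $k\ge1$. The constant mode interacts with nothing, and we let $a_{0,0}\in[-1,1]$ be arbitrary. The information exponent is $s:=\min\{k\ge1: a_k^\star\ne0\}$. We set
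\begin{equation}\label{eq:constants}
A_k:=\max\big\{|a_k^\star|,\,(k\vee1)^{-2}\big\},\qquad
K:=\sum_{k\ge0}(k+1)A_k^2,\qquad
b_k:=A_k\sqrt{\frac{k+1}{K}} .
\end{equation}
These quantities depend only on $\varphi^\star$, and satisfy $3\le K<\infty$ and $\|b\|_{\ell_2(\N)}=1$. Almost surely, the initial state belongs to
\[
\mathcal D:=\big\{(a,m): |m|<1\ \text{ and }\ |a_k|\le A_k\text{ for all }k\big\}.
\]

\paragraph{Reduced dynamics.} The joint flow is $\dot f_t=-\nabla_f\mathcal L(f_t,w_t)$, $\dot w_t=-\nabla_w\mathcal L(f_t,w_t)$, with the $L^2_\gamma$ gradient in $f$ and the spherical gradient in $w$.

\begin{lemma}\label{lem:flow}
Along the joint flow, the coefficients of $f_t$ and the correlation satisfy
\begin{equation}\label{eq:ode}
\dot a_{k,t}=a_k^\star m_t^k-a_{k,t},\qquad
\dot m_t=(1-m_t^2)\sum_{k\ge s}k\,a_k^\star a_{k,t}\,m_t^{k-1}.
\end{equation}
From every point of $\mathcal D$, this system has a unique solution. It exists for all $t\ge0$, stays in $\mathcal D$, and obeys
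\begin{equation}\label{eq:duhamel}
a_{k,t}=e^{-t}a_{k,0}+a_k^\star\int_0^t e^{u-t}m_u^k\,du .
\end{equation}
\end{lemma}

Since \eqref{eq:ode} is autonomous and preserves $\mathcal D$, we may \emph{restart} a solution at any time, with the same constants~\eqref{eq:constants}.

\section{Convergence Behavior of the Joint Gradient Flow}

\subsection{Main theorem}

For $\kappa\in(0,1)$, define the weak recovery time and the initial linear signal by
\[
\tau_\kappa:=\inf\{t\ge0:|m_t|\ge\kappa\},\qquad \alpha:=a_1^\star a_{1,0}.
\]
Note that $\alpha=0$ when $s\ge2$. The following is Theorem~1 of~\cite{PS}, together with the two-sided estimate of $\tau_\kappa$ that accompanies it there. We make the good event explicit.

\begin{theorem}\label{thm:main}
Let $\kappa\in(0,1)$. There are $c,C>0$, depending only on $\varphi^\star$ and $\kappa$, such that every solution of \eqref{eq:ode} started in $\mathcal D$ has the following properties.

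\smallskip
\noindent\textbf{Case $s\ge2$.} Suppose that $0<|m_0|\le\kappa e^{-K}/2$, and let $\sigma=\sign(m_0)$. Then
\begin{equation}\label{eq:time}
c\,|m_0|^{-2(s-1)}\le\tau_\kappa\le C\,|m_0|^{-2(s-1)},
\end{equation}
and for all $t\ge\tau_\kappa$ and $k\in\N$,
\begin{equation}\label{eq:conv2}
|m_t-\sigma|\le Ce^{-c(t-\tau_\kappa)},\qquad
|a_{k,t}-\sigma^ka_k^\star|\le Cb_ke^{-c(t-\tau_\kappa)}.
\end{equation}

\noindent\textbf{Case $s=1$.} Suppose that $|m_0|<\kappa\le|\alpha|/(9K)$, and let $\sigma=\sign(\alpha)$. Then for all $t\ge0$ and $k\in\N$,
\begin{equation}\label{eq:conv1}
|m_t-\sigma|\le Ce^{-ct},\qquad
|a_{k,t}-\sigma^ka_k^\star|\le Cb_ke^{-ct}.
\end{equation}

\noindent\textbf{Random initialization.} Draw $(f_0,w_0)$ as in Section~\ref{sec:flow}.
\begin{enumerate}[label=(\alph*)]
\item Take any $\kappa$ if $s\ge2$, and $\kappa=|\alpha|/(9K)$ if $s=1$. For almost every $f_0$, the hypothesis above holds with probability at least $1-2e^{-cd}$ over $w_0$.
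\item Let $\eta\in(0,1)$. Take any $\kappa$ if $s\ge2$, and $\kappa=\eta|a_1^\star|/(9K)$ if $s=1$, so that $c$ and $C$ are deterministic. For $d$ large enough, with probability at least $1-3\eta$, the hypothesis above holds and, if $s\ge2$,
\[
c\,\eta^{2(s-1)}\,d^{s-1}\le\tau_\kappa\le C\,\eta^{-2(s-1)}\,d^{s-1}.
\]
\end{enumerate}
\end{theorem}

Items (a) and (b) quantify the ``overwhelming probability'' of~\cite{PS}. Some dependence on $\eta$ is unavoidable in (b). For $s\ge2$, this follows from \eqref{eq:time}, since $\sqrt d\,m_0$ is asymptotically Gaussian. For $s=1$, the set $\{m=a_1=0\}$ is invariant, so trajectories starting close to it leave it arbitrarily late.

\subsection{Description of the dynamics and sketch of the proof}

By symmetry we may take $\sigma=1$. The variable $z=\artanh m$ removes the factor $1-m^2$ from \eqref{eq:ode}, and linear growth of $z$ means exponential convergence of $m$. Substituting \eqref{eq:duhamel} gives
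\[
\dot z_t=\alpha e^{-t}+O\big(e^{-t}|m_t|\big)+P_t ,
\]
where the memory term $P_t$ involves the target only through the squares $(a_k^\star)^2$.

\paragraph{Case $s\ge2$.} Here $\alpha=0$, and the argument has three steps.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The correlation cannot collapse.} While $m$ is positive, so is $P$. As $e^{-t}$ is integrable, $m_t\ge e^{-K}m_0$ at all times.
\item \textbf{Hence it grows.} Inserting this bound into $P$ gives $z_t\gtrsim m_0^{2s-1}(t-1)$.
\item \textbf{Restarting.} From a small level $\mu$, step (ii) shows that $m$ doubles in time $O(\mu^{-2(s-1)})$, and these times form a geometric series. From level $\kappa$, step (ii) is exponential convergence.
\end{enumerate}
The lower bound on $\tau_\kappa$ comes from bounding the same equation from above.

\paragraph{Case $s=1$.} The term $\alpha e^{-t}$ carries $m$ to level $\kappa$ before time $1$. From there, steps (i) and (ii) apply unchanged.

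\section{Conclusion and Outlook}

Convergence of the joint flow follows from the sign of one memory term and the integrability of $e^{-t}$. The fast--slow picture of~\cite{PS} describes the trajectories in more detail, but the theorem does not depend on it. The only properties of the envelope $(A_k)$ that we use are $|a_k^\star|\vee|a_{k,0}|\le A_k$ and $3\le K<\infty$. After enlarging it, the deterministic part of Theorem~\ref{thm:main} therefore applies to any initial link in $\mathcal H^1_\gamma$.

Our constants depend exponentially on $K$, and we have not tried to optimize them. With finitely many samples, the equation for the link is still linear but no longer diagonal. It would be interesting to know whether enough positivity survives to address the question of sample complexity raised in~\cite{PS}.

\clearpage
\appendix

\noindent{\huge\textbf{Appendix}}

\bigskip
\noindent The proofs follow the order of the main text.
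\begin{itemize}
\item Sections~\ref{app:setup} and~\ref{app:flow} check the standard Lemmas~\ref{lem:loss} and~\ref{lem:flow}.
\item Section~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}.
\end{itemize}

\section{Problem Setup}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
If $G,G'$ are jointly Gaussian standard variables with correlation $m$, then $\E[h_j(G)h_k(G')]=\delta_{jk}m^k$ \cite[Section~11.2]{OD}. Expand the square in $\mathcal L$ and apply this identity to $G=\langle w,X\rangle$ and $G'=\langle w^\star,X\rangle$.
\end{proof}

\section{Gradient Flow Dynamics}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The Hermite basis is orthonormal, so Lemma~\ref{lem:loss} gives the equation for $a_k$. It also gives $\dot w=\big(\sum_{k\ge s}ka_k^\star a_km^{k-1}\big)(w^\star-mw)$, whose inner product with $w^\star$ is the equation for $m$.

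For $r<1$ we have $\sup_kk^2r^k<\infty$. Hence the vector field of \eqref{eq:ode} is bounded and Lipschitz on bounded subsets of $\ell_2(\N)\times[-r,r]$, and there is a unique maximal solution in $\ell_2(\N)\times(-1,1)$. Variation of constants gives \eqref{eq:duhamel}, so $|a_{k,t}|\le e^{-t}A_k+(1-e^{-t})A_k=A_k$. It follows that $|\frac{d}{dt}\artanh m_t|\le K$. Thus $|m_t|$ stays away from $1$ on bounded time intervals, and the solution is global.
\end{proof}

\section{Convergence Behavior of the Joint Gradient Flow}\label{app:main}

The map $(a_k,m)\mapsto((-1)^ka_k,-m)$ preserves $\mathcal D$ and the system \eqref{eq:ode}, and it reverses the signs of $m_0$ and $\alpha$. We may therefore assume that $\sigma=1$.

Set $z_t:=\artanh m_t$. Substituting \eqref{eq:duhamel} into \eqref{eq:ode} gives
\begin{equation}\label{eq:closed}
\dot z_t=\alpha e^{-t}
+\underbrace{e^{-t}\sum_{k\ge2}k\,a_k^\star a_{k,0}\,m_t^{k-1}}_{=:R_t}
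+\underbrace{\sum_{k\ge s}k\,(a_k^\star)^2\,m_t^{k-1}\int_0^te^{u-t}m_u^k\,du}_{=:P_t}.
\end{equation}
Since $\sum_kkA_k^2\le K$, both series converge absolutely, and for $\mu\in[0,1]$,
\begin{align}
|R_t|&\le Ke^{-t}|m_t|,\label{eq:R}\\
|P_t|&\le K\mu^{2s-1}&&\text{if }|m|\le\mu\text{ on }[0,t],\label{eq:Pup}\\
P_t&\ge(a_s^\star)^2\mu^{2s-1}(1-e^{-t})&&\text{if }m\ge\mu\text{ on }[0,t].\label{eq:Plow}
\end{align}
For \eqref{eq:Plow}, note that every term of $P_t$ is nonnegative, and keep the term $k=s$.

The next lemma is the core of the proof. Let $\beta:=(a_s^\star)^2e^{-2sK}$, so that $0<\beta\le Ke^{-2K}<1/4$.

\begin{lemma}[Growth]\label{lem:growth}
If $m_0>0$ and $\alpha\ge0$, then for all $t\ge0$,
\[
m_t\ge e^{-K}m_0\qquad\text{and}\qquad z_t\ge\beta\,m_0^{2s-1}\,(t-1).
\]
\end{lemma}

\begin{proof}
Before the first zero of $m$, we have $0<m_t\le z_t$ and $P_t\ge0$. By \eqref{eq:closed} and \eqref{eq:R},
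\[
\dot z_t+Ke^{-t}z_t\ge P_t .
\]
Multiply by $\rho_t:=\exp\big(K(1-e^{-t})\big)\in[1,e^K]$ to get $\frac{d}{dt}(\rho_tz_t)\ge P_t$. Therefore
\begin{equation}\label{eq:key}
z_t\ge e^{-K}\Big(z_0+\int_0^tP_u\,du\Big).
\end{equation}
In particular $z_t\ge e^{-K}z_0$, so $m$ never vanishes and \eqref{eq:key} holds for all $t$. By concavity of $\tanh$ on $\R_+$, we get $m_t\ge\tanh(e^{-K}z_0)\ge e^{-K}m_0$. Now insert \eqref{eq:Plow} with $\mu=e^{-K}m_0$ into \eqref{eq:key}, and use $\int_0^t(1-e^{-u})\,du\ge t-1$.
\end{proof}

Returning to the variables $(a,m)$ gives the exponential rates.

\begin{lemma}[Convergence]\label{lem:conv}
Suppose that $m_\tau=\kappa$ and $a_1^\star a_{1,\tau}\ge0$ at some time $\tau$, and let $\lambda:=\beta\kappa^{2s-1}$. Then for all $t\ge0$ and $k\in\N$,
\[
1-m_t\le4e^{-\lambda(t-\tau)},\qquad |a_{k,t}-a_k^\star|\le6\sqrt K\,b_k\,e^{-\lambda(t-\tau)}.
\]
\end{lemma}

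\begin{proof}
For $t\le\tau$, the bounds follow from $1-m_t\le2$ and $|a_{k,t}-a_k^\star|\le2A_k$. For $t\ge\tau$, we restart at $\tau$, and so assume that $\tau=0$. Lemma~\ref{lem:growth} gives $m_t>0$ and, since $\lambda<1/4$,
\[
1-m_t\le2e^{-2z_t}\le2e^{-2\lambda(t-1)}\le4e^{-2\lambda t}.
\]
Hence $0\le1-m_t^k\le\min\{1,k(1-m_t)\}\le\sqrt{k(1-m_t)}\le2\sqrt k\,e^{-\lambda t}$. By \eqref{eq:duhamel},
\[
|a_{k,t}-a_k^\star|
=\Big|e^{-t}(a_{k,0}-a_k^\star)-a_k^\star\int_0^te^{u-t}(1-m_u^k)\,du\Big|
\le\Big(2+\frac{2\sqrt k}{1-\lambda}\Big)A_ke^{-\lambda t}.
\]
The last bracket is at most $6\sqrt{k+1}$, and $\sqrt{k+1}\,A_k=\sqrt K\,b_k$.
\end{proof}

It remains to show that $m$ reaches the level $\kappa$ at the announced time.

\subsection{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$s\ge2$}{s>=2}}

Here $a_1^\star=0$ and $m_0>0$. By Lemma~\ref{lem:growth}, $m$ stays positive, so that lemma applies after any restart.

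\paragraph{Upper bound on $\tau_\kappa$.} Let $L:=\artanh(\kappa)/\kappa$, and suppose that $m$ equals $\mu\in(0,\kappa)$ at some time. By convexity, $\artanh(\min\{2\mu,\kappa\})\le2L\mu$. Lemma~\ref{lem:growth}, restarted at that time, shows that $m$ reaches $\min\{2\mu,\kappa\}$ within a further time
\[
1+\frac{2L\mu}{\beta\mu^{2s-1}}\le\Big(1+\frac{2L}{\beta}\Big)\mu^{-2(s-1)}.
\]
Summing over $\mu=m_0,2m_0,4m_0,\dots$ gives $\tau_\kappa\le2(1+2L/\beta)\,m_0^{-2(s-1)}$. Lemma~\ref{lem:conv} with $\tau=\tau_\kappa$ now yields \eqref{eq:conv2}.

\paragraph{Lower bound on $\tau_\kappa$.} Let $\mu:=2e^Km_0\le\kappa$. On $[0,\tau_\mu]$, Eqs.~\eqref{eq:closed}--\eqref{eq:Pup} give
\[
\dot m_t=(1-m_t^2)\,\dot z_t\le Ke^{-t}m_t+K\mu^{2s-1}.
\]
With $\rho_t$ as above, $\frac{d}{dt}(m_t/\rho_t)\le K\mu^{2s-1}$. Integrating up to $\tau_\mu$ yields $2m_0=e^{-K}\mu\le m_0+K\mu^{2s-1}\tau_\mu$. Thus
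\[
\tau_\kappa\ge\tau_\mu\ge\frac{m_0^{-2(s-1)}}{K(2e^K)^{2s-1}},
\]
which completes the proof of \eqref{eq:time}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$s=1$}{s=1}}

Here $9K\kappa\le\alpha\le K$, so $\kappa\le1/9$. For $t\le\min\{1,\tau_\kappa\}$, Eqs.~\eqref{eq:closed}--\eqref{eq:Pup} give
\[
\dot z_t\ge\alpha/3-2K\kappa\ge K\kappa\ge3\kappa,
\qquad\text{hence}\qquad
\dot m_t\ge3\kappa(1-\kappa^2)>2\kappa .
\]
Since $|m_0|<\kappa$, it follows that $\tau_\kappa<1$ and $m_{\tau_\kappa}=+\kappa$. By \eqref{eq:duhamel}, $a_1^\star a_{1,\tau_\kappa}\ge\alpha/3-K\kappa>0$. Lemma~\ref{lem:conv} applies with $\tau=\tau_\kappa$, and $e^{\lambda\tau_\kappa}\le2$. This proves \eqref{eq:conv1} with $c=\beta\kappa$ and $C=12\sqrt K$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} for the random initialization}

Almost surely, $m_0\ne0$ and $a_{1,0}\ne0$. Item (a) then follows from the spherical cap bound $\Prob(|m_0|\ge\delta)\le2e^{-d\delta^2/2}$, valid for $0\le\delta<1$ \cite[Lemma~2.2]{Ball}, with $\delta=\kappa e^{-K}/2$.

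For (b), recall that $\E[m_0^2]=1/d$ and that $m_0$ has density
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(1-x^2)^{(d-3)/2}\le\frac{\sqrt d}{2}\qquad\text{on }(-1,1).
\]
So each of the events $\{\sqrt d\,|m_0|>1/\eta\}$, $\{\sqrt d\,|m_0|<\eta\}$ and $\{|a_{1,0}|<\eta\}$ has probability at most $\eta$. Outside their union, the hypothesis of the theorem holds as soon as $\sqrt d\ge2e^K/(\eta\kappa)$. For $s\ge2$, inserting $\eta\le\sqrt d\,|m_0|\le1/\eta$ into \eqref{eq:time} gives the stated bounds on $\tau_\kappa$.\hfill$\square$

\end{document}
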